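# On the order of the regret of the Exp3 algorithm as a function of its learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp3 is the textbook algorithm for adversarial bandits, yet the order of its regret on a fixed stochastic instance has remained undetermined. We determine it for any number of arms. Let $\theta\in(0,1)$ be the ratio of the two smallest mean losses, and let $\log^*$ be the iterated logarithm. With a constant learning rate $\eta$, the regret after $n$ rounds is of order $\min(n,1/\eta)+\eta n\,\theta^{\log^*(\eta n)}$. With a rate proportional to $t^{-\alpha}$, $0<\alpha<1$, it is of order $n^{1-\alpha}\theta^{\log^* n}$, so the usual anytime tuning has regret $o(\sqrt n)$. No deterministic nonincreasing schedule does better than $(\log n)^2\theta^{\log^* n}$, and the base $\theta$ in this bound is sharp. Finally, every constant learning rate gives sublinear expected regret against all oblivious adversaries.

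## 1. Introduction

### 1.1 Context

Suppose that you run Exp3 on a bandit with independent, identically distributed losses, and that you may change only its learning rate. How does the regret respond? The classical analysis gives the bound $(\log K)/\eta+\eta Kn/2$ for $K$ arms, $n$ rounds and a constant rate $\eta$. It gives $O(\sqrt n)$ for a rate proportional to $1/\sqrt t$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). These are worst-case bounds, and they do not tell us what happens on a given instance.

With full information the answer is known. Mourtada and Gaïffas (2019) showed that anytime Hedge has bounded regret on stochastic instances, whereas its horizon-tuned version does not adapt. With bandit feedback, Riou and Honda (2026) found the exact asymptotic regret of another algorithm, Tsallis-INF, for two arms.

The study of Exp3 in stochastic environments goes back at least to Seldin et al. (2013), and later progress came from modifying the algorithm. Regret $O(\log^2 n)$ can be obtained by adding exploration based on estimated gaps (Seldin and Slivkins, 2014; Seldin and Lugosi, 2017), by tuning the regularizer with the true gaps (Zimmert and Seldin, 2021), or by data-dependent regularization (Jin et al., 2023). To our knowledge, three questions about the unmodified algorithm were left unanswered:

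- Is its regret under the usual anytime tuning really of order $\sqrt n$?
- Can some schedule reach the optimal order $\log n$ of Lai and Robbins (1985)?
- Does it learn at all when the rate stays constant?

### 1.2 Why tetration?

The obstacle is the size of the loss estimates. If an arm of probability $e^{-x}$ is pulled and returns a loss $\ell$, then $x$ increases by about $\eta\ell e^x$. A few such pulls produce a tower of exponentials.

This was observed by Aubert, Lehéricy and Reynaud-Bouret (2023), and their observation is our starting point. They consider two arms with deterministic losses, one of which is zero. They show that the probability of the other arm falls below $1/n$ after at most $\log^* n+O(1)$ pulls, and conclude that a constant learning rate is hard to estimate from observed choices. They do not study the regret.

When the best arm has a positive mean loss, a suppressed arm also drifts back down the tower. We compare the upward and downward flows between consecutive levels. This shows that the time spent below one level is about $\theta$ times the time spent below the next. Only about $\log^* n$ levels matter in $n$ rounds, which explains the factor $\theta^{\log^* n}$.

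### 1.3 Contributions

Section 3 treats constant learning rates. We prove that the worst-case regret against oblivious adversaries lies between $n/\log^* n$ and $n/\sqrt{\log^* n}$, where the classical bound is linear. We also give the exact order of the stochastic regret, uniformly in the learning rate.

Section 4 gives the exact order for polynomially decreasing rates and explains the method. Section 5 shows that no deterministic nonincreasing schedule has logarithmic regret, although some have regret $o(\log^2 n)$.

## 2. Model and notation

### 2.1 Notation

There are $K\ge2$ arms. At round $t$, the learner draws an arm $I_t$ and observes the coordinate $\ell_{I_t,t}$ of a loss vector $\ell_t\in[0,1]^K$. Its regret is
$$R_n=\mathbb E\sum_{t=1}^n\ell_{I_t,t}-\min_i\mathbb E\sum_{t=1}^n\ell_{i,t}.$$
We write $\mathbb E_t$ for the conditional expectation given the rounds before $t$.

The losses are *oblivious* if $(\ell_t)$ is a deterministic sequence. They are *stochastic* if the vectors $\ell_t$ are i.i.d. and independent of the learner's randomization. In the stochastic case we always assume that the means satisfy
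$$0<\mu_1<\mu_2\le\dots\le\mu_K,$$
and we set
$$\Delta=\mu_2-\mu_1,\qquad \theta=\mu_1/\mu_2.$$

Let $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ for $x>1$. For $x\geq 2$, the value of $\log^*x$ changes by a bounded amount if $x$ is replaced by a fixed positive multiple, a fixed positive power, or its logarithm. We write $u\asymp v$ when $cv\le u\le Cv$ for positive constants $c,C$. These two letters may change value from line to line.

### 2.2 The Exp3 algorithm

A *schedule* is a deterministic sequence $\bar\eta\ge\eta_1\ge\eta_2\ge\dots>0$, where $\bar\eta\ge1$ is an arbitrary fixed bound.

> **Algorithm 1 (Exp3 for losses).** Set $\hat L_{i,1}=0$ for all $i$. At each round $t\geq1$:
>
> - Draw $I_t$ from the distribution $p_{i,t}\propto\exp(-\eta_t\hat L_{i,t})$.
> - For all $i$, set $\hat\ell_{i,t}=\ell_{i,t}\mathbf 1_{I_t=i}/p_{i,t}$ and $\hat L_{i,t+1}=\hat L_{i,t}+\hat\ell_{i,t}$.

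We measure how strongly an arm is suppressed by
$$x_{i,t}=\log\frac1{p_{i,t}}\qquad\text{and}\qquad y_{i,t}=\log\frac{\eta_t}{p_{i,t}}.$$
The schedule enters through
$$s_n=\sum_{t=1}^n\eta_t,\qquad \kappa_t=\frac{\eta_{t+1}}{\eta_t},\qquad \beta_t=\frac1{\eta_{t+1}}-\frac1{\eta_t},\qquad h_t=\log\frac{\bar\eta}{\eta_t}.$$
For stochastic losses, $R_n=\sum_{t\le n}\mathbb E r_t$, where $r_t=\sum_i(\mu_i-\mu_1)p_{i,t}\ge\Delta(1-p_{1,t})$.

Let $p^+_{i,t}\propto p_{i,t}e^{-\eta_t\hat\ell_{i,t}}$ be the distribution after the update and before the change of rate. Define
$$D_t=-\log\sum_ip_{i,t}e^{-\eta_t\hat\ell_{i,t}},\qquad g_t=\ell_{I_t,t}-\frac{D_t}{\eta_t},\qquad \Gamma_n=\sum_{t=1}^n\mathbb E g_t.$$
The variable $g_t$ is the mixability gap of de Rooij et al. (2014). The next lemma collects standard estimates. In it, $\operatorname{Ent}$ is the Shannon entropy and $C_0=2\bar\eta e^{\bar\eta}$.

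**Lemma 2.1.** *The following hold for oblivious and for stochastic losses.*

*(i) We have $\log(1/p^+_{i,t})=x_{i,t}+\eta_t\hat\ell_{i,t}-D_t$ and $0\le D_t\le\eta_t\ell_{I_t,t}$. In particular, $0\le g_t\le1$.*

*(ii) For every fixed arm $j_0$,*
$$\mathbb E_tg_t\le C_0\sum_{i\ne j_0}\min(p_{i,t},\eta_t)\qquad\text{and}\qquad \mathbb E_tg_t\le C_0\sum_i\sum_{j\ne i}\mathbb E_t[\ell_{i,t}]\min(p_{i,t},p_{j,t}).$$

*(iii) $R_n\le(\log K)/\eta_1+\Gamma_n+\sum_{t<n}\beta_t\,\mathbb E\operatorname{Ent}(p_{t+1})$.*

*(iv) $\mathbb E x_{i,t}\le\log K+(t-1)\eta_t$.*

*Proof.* Appendix A.3.1.

## 3. Tetration and constant learning rates

### 3.1 Towers

A *tower* is a sequence with $a_0\ge10\bar\eta$ and $e^{a_k/2}\le a_{k+1}\le e^{6a_k}$. We call it *fast* if $a_{k+1}=A_k^3$, where $A_k=e^{2a_k}$. A fast tower satisfies
$$A_k\ge20\bar\eta\qquad\text{and}\qquad 2a_k+2\bar\eta e^{a_k}\le A_k.\tag{1}$$

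**Lemma 3.1.** *(i) Every tower satisfies $a_k\ge2^ka_0$ and $k\le\log^*a_k\le k+\log^*(12a_0)$.*

*(ii) Consider the fast tower with $a_0=10\bar\eta$. There is $n_0=n_0(\bar\eta)$ such that, for all $n\ge n_0$ and all real random variables $X_1,\dots,X_n$, some index $k$ satisfies $a_k\ge\log^*n$, $A_k\le\sqrt n$ and*
$$\sum_{t\le n}\mathbb P(a_k<X_t\le a_{k+1})\le\frac4{\log^*n}\sum_{t\le n}\mathbb P(X_t>a_0).$$

*Proof.* Appendix A.3.2.

### 3.2 Sublinear regret for oblivious losses

In the next proposition, the algorithm may start from any distribution $p_1$ with positive entries, with $p_{t+1}=p_t^+$. Parts (i) and (ii) of Lemma 2.1 remain valid in that case.

**Proposition 3.2.** *There is $C=C(\bar\eta)$ such that, for every constant rate $\eta\le\bar\eta$, every initial distribution, all oblivious losses and all $n\ge2$,*
$$\Gamma_n\le\frac{CK^2}{\eta}\,\frac n{\sqrt{\log^*n}}.$$

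*Proof.* Appendix A.1.1.

**Theorem 3.3 (Every constant rate learns).** *Fix $K\ge2$ and $\eta>0$. There are $c,C>0$ such that, for all large $n$,*
$$c\,\frac n{\log^*n}\le\sup_{\ell_1,\dots,\ell_n\in[0,1]^K}R_n\le C\,\frac n{\sqrt{\log^*n}}.$$

*Proof.* Appendix A.1.2.

The full-information analogue is false. On the alternating losses $(1,0),(0,1),\dots$, Hedge loses $\frac12+\frac1{1+e^{-\eta}}>1$ every two rounds, so its regret is linear. In Exp3, the sampling noise spreads the estimated cumulative losses so widely that a sequence fixed in advance cannot keep the leading arms tied.

Using noise to make near-ties rare is a known idea (Devroye et al., 2013; Li and Tewari, 2018). In those works the noise is a sum of independent terms. Here it depends on the trajectory and has unbounded jumps, and the tower provides the scale at which it can be controlled.

### 3.3 Exact order for stochastic losses

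**Theorem 3.4.** *For stochastic losses and a constant rate $\eta\in(0,\bar\eta]$,*
$$R_n\asymp\min\Big(n,\frac1\eta\Big)+\eta n\,\theta^{\log^*(\eta n)}\qquad\text{for all }n\ge1.$$
*The constants depend only on $K$, $\mu$ and $\bar\eta$.*

*Proof.* Appendices A.2.4 and A.2.5.

The usual choice $\eta\asymp n^{-1/2}$ therefore has regret of order exactly $\sqrt n$. The best constant rate gives
$$\inf_{0<\eta\le\bar\eta}R_n\asymp\sqrt n\;\theta^{(\log^*n)/2}.\tag{2}$$
Indeed, for $\eta<n^{-3/4}$ the first term is at least $n^{3/4}$. For larger $\eta$ we have $\log^*(\eta n)=\log^*n+O(1)$, and it remains to balance the two terms.

## 4. Decreasing learning rates

### 4.1 Exact order for polynomial rates

**Theorem 4.1.** *Let the losses be stochastic, and let $\eta_t=\eta\,t^{-\alpha}$ with $\eta>0$ and $0<\alpha<1$. Then*
$$R_n\asymp n^{1-\alpha}\,\theta^{\log^*n},$$
*with constants depending only on $K$, $\mu$, $\eta$ and $\alpha$.*

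*Proof.* Appendices A.2.4 and A.2.5.

For $\alpha=1/2$, the regret is $o(\sqrt n)$ but is not $O(\sqrt n/\log\log n)$. By (2), the anytime algorithm eventually outperforms every constant rate in $(0,\bar\eta]$, even one chosen with knowledge of the horizon and the instance. The order depends on the ratio of the means. Adding a constant to all losses thus changes the order of the regret, although it leaves the gaps unchanged.

### 4.2 Sketch of proof

We first give the heuristic. While arm 1 dominates, $y_{2,t}$ decreases at mean speed $\eta_t\mu_1$. It also jumps by $\ell_{2,t}e^{y_{2,t}}$ with probability $\eta_te^{-y_{2,t}}$, which contributes a mean speed $\eta_t\mu_2$.

Now truncate $y_{2,t}$ at a high level $A$. The downward motion acts on $\{y_{2,t}\le A\}$, while the jumps have their full effect only on $\{y_{2,t}\le\log A\}$. The truncated process cannot keep growing, so
$$\mu_2\sum_t\eta_t\,\mathbb P(y_{2,t}\le\log A)\approx\mu_1\sum_t\eta_t\,\mathbb P(y_{2,t}\le A).$$
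At $A\approx s_n$, the sum on the right is of order $s_n$. After descending $\log^*s_n$ levels, we obtain $s_n\theta^{\log^*s_n}$ at the bottom of the tower, where the pulls occur. The following three steps make this rigorous for stochastic losses.

#### 4.2.1 Step 1: Climbing the tower

**Proposition 4.2.** *For every schedule and every $n\geq1$,*
$$s_n\theta^{\log^*s_n}\le C\sum_{t\le n}\mathbb E p_{2,t}+C\Big(\Gamma_n+1+\log\frac{\eta_1}{\eta_n}\Big)\min\Big(\frac1\Delta,\,1+\log^*s_n\Big),$$
*where $C$ depends only on $K$, $\bar\eta$ and $\mu_1$.*

*Proof.* Appendix A.2.1.

#### 4.2.2 Step 2: Descending the tower

**Proposition 4.3.** *Suppose that $\kappa_t\ge1/2$ and $(1-\kappa_t)h_t\le b\eta_t+e_t$ for all $t$, where $0\le b<\Delta$ and $e_t\ge0$. Take a fast tower with $a_0\ge\sup_t(1-\kappa_t)h_t$, and put*
$$\theta_b=\frac{\mu_1+b}{\mu_2},\qquad W_n=1+h_n+\sum_{t\le n}(e_t+b^2\eta_t^2).$$
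*Then, for every $i\ne1$ and every integer $J\ge0$,*
$$\sum_{t\le n}\mathbb E\big[\min(p_{i,t},\eta_t)\mathbf 1_{x_{1,t}\le a_0}\big]\le C_1\Big(\theta_b^Js_n+a_JW_n+\frac{R_n}{A_0}\Big),$$
*where $C_1$ depends only on $\mu_1$ and $\mu_2$.*

*Proof.* Appendix A.2.2.

#### 4.2.3 Step 3: Rounds where the best arm is suppressed

**Lemma 4.4.** *Let $\varepsilon>0$. There are positive constants $\eta_*$, $a_*$ and $m$, depending only on $K,\mu,\bar\eta,\varepsilon$, such that for every $a_0\ge a_*$,*
$$\sum_{t\le n}\mathbb E\big[g_t\mathbf 1_{x_{1,t}>a_0}\big]\le\varepsilon R_n+\begin{cases}\#\{t:\eta_t>\eta_*\}&\text{for every schedule,}\\ m&\text{for every constant schedule.}\end{cases}$$

*Proof.* Appendix A.2.3.

Steps 2 and 3 bound $\Gamma_n$ by the desired quantity plus a small multiple of $R_n$. Lemma 2.1(iii) then bounds $R_n$. This last operation is the self-bounding argument used by Wei and Luo (2018) and Zimmert and Seldin (2021).

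## 5. The best deterministic schedules

Theorem 4.1 suggests letting the rate decrease almost as fast as $1/t$. The next result shows how much can be gained.

**Theorem 5.1 (Exp3 is never logarithmic).** *Let the losses be stochastic.*

*(i) There are $c>0$ and $n_1$, depending only on $K$, $\mu$ and $\bar\eta$, such that every schedule satisfies*
$$R_n\ge c\,(\log n)^2\,\theta^{\log^*n}\qquad\text{for all }n\ge n_1.$$

*(ii) For $0<b<\Delta$, the schedule $\eta_t=\dfrac{\log(t+2)}{b(t+2)}$ satisfies*
$$R_n=O\Big((\log n)^2\Big(\frac{\mu_1+b}{\mu_2}\Big)^{\log^*n}\Big).$$

*Proof.* Appendices A.2.4 and A.2.5.

Part (i) covers schedules chosen with knowledge of the horizon and of the loss distributions. Since $b$ can be arbitrarily small in (ii), the base $\theta$ in (i) cannot be replaced by a larger number.

## 6. Conclusion

The tetration in the updates of Exp3 determines the order of its stochastic regret for constant and polynomial learning rates. It rules out logarithmic regret for every deterministic nonincreasing schedule. It also makes the expected regret sublinear for every constant rate against oblivious losses.

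Our stochastic results assume a unique best arm with a positive mean loss. For oblivious losses, we have not closed the gap between the two powers of $\log^*n$ in Theorem 3.3. Finally, $\log^*n\le4$ for every practical horizon. In applications, the factor $\theta^{\log^*n}$ behaves as a constant, and the lower bounds are the practically relevant part of our results.

---

## A. MISSING PROOFS

Propositions 3.2, 4.2 and 4.3 rely only on the two technical lemmas proved in A.3. Lemma 4.4 and the theorems are deduced from them.

For fixed $t$, each $x_{i,t}$ is bounded by a deterministic number, so all expectations below are finite. When $n$ is fixed we may set $\eta_{n+1}=\eta_n$, which does not affect the first $n$ rounds. Then
$$\sum_{t\le n}(1-\kappa_t)\le\log\frac{\eta_1}{\eta_n}\le h_n.\tag{3}$$

### A.1 For oblivious losses

#### A.1.1 Proof of Proposition 3.2: near-ties are rare

Write $\nu=\log^*n$. Since $\Gamma_n\le n$, we may assume $n\ge n_0$. Run a second, independent copy of the algorithm on the same losses and from the same initial distribution. Primes refer to this copy, and $\mathbb E_t$ conditions on both histories.

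Fix two arms $i\ne j$ and set
$$z_t=x_{i,t}-x_{j,t},\qquad M_t=z_t-z'_t,\qquad X_t=\max(x_{i,t},x_{j,t},x'_{i,t},x'_{j,t}).$$
The increment $z_{t+1}-z_t=\eta(\hat\ell_{i,t}-\hat\ell_{j,t})$ has conditional mean $\eta(\ell_{i,t}-\ell_{j,t})$ in both copies. Hence $M$ is a martingale, $\mathbb E_t|M_{t+1}-M_t|\le4\eta$, and
$$\lambda_t:=\mathbb E_t|M_{t+1}|-|M_t|\ge0.$$
Apply Lemma 3.1(ii) to $(X_t)$. For the resulting index $k$, put $a=a_k$, $A=A_k$ and $\Lambda_t=\mathbb E[\lambda_t\mathbf 1_{X_t\le a}]$.

**An upper bound on $\sum_t\Lambda_t$.** Let $T_t=(A-|M_t|)_+$, $\chi_t=(1-X_t/A^3)_+$ and $H_t=\chi_tT_t\in[0,A]$. By Lemma 2.1(i), $X_{t+1}\ge X_t-\eta$. Therefore
$$H_{t+1}-H_t=\chi_t(T_{t+1}-T_t)+T_{t+1}(\chi_{t+1}-\chi_t)\le\chi_t(T_{t+1}-T_t)+\frac\eta{A^2}.$$
There are three cases.

- If $X_t\le a$, then $|M_t|$ and $|M_{t+1}|$ are at most $2a+2\eta e^a\le A$, by (1). So $\mathbb E_t[T_{t+1}-T_t]=-\lambda_t$, and $\chi_t\ge1/2$.
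- If $a<X_t\le A^3$, then $\chi_t\,\mathbb E_t[T_{t+1}-T_t]\le4\eta$.
- If $X_t>A^3$, then $\chi_t=0$.

Take expectations and sum over $t$. Since $\nu\le A\le\sqrt n$,
$$\frac12\sum_{t\le n}\Lambda_t\le A+\frac{16\eta n}\nu+\frac{\eta n}{A^2}\le\frac{Cn}\nu.\tag{4}$$

**A lower bound on $\Lambda_t$.** Let $w=\eta\ell_{i,t}$ and suppose $w>0$. We claim that
$$\lambda_t\ge w\min(p_{j,t},p'_{j,t})\qquad\text{on }\{|M_t|\le w/2\}.\tag{5}$$
By symmetry between the copies, we may assume $0\le M_t\le w/2$. Set
$$V=M_t+(z_{t+1}-z_t)-\eta(\ell_{i,t}-\ell_{j,t}).$$
Jensen's inequality, applied to the draw of the second copy, gives
$$\mathbb E_t|M_{t+1}|\ge\mathbb E_t|V|=M_t+2\,\mathbb E_t(-V)_+.$$
If $I_t=j$, then $z_{t+1}-z_t\le-\eta\ell_{j,t}$, so $V\le M_t-w\le-w/2$. This proves (5).

For $u\in[e^{-a},1]$, let $q(u)$ be the probability of the event $F_u=\{\min(p_{i,t},p_{j,t})\ge u\}$. On $F_u$ we have $|z_t|\le\log(1/u)$. Partition this range into
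$$N\le\frac{4\log(1/u)+\bar\eta}{w}$$
intervals of length at most $w/2$. By independence and the Cauchy–Schwarz inequality, with probability at least $q(u)^2/N$, both copies satisfy $F_u$ and $z_t,z'_t$ lie in the same interval. In that case $X_t\le a$, and $\lambda_t\ge wu$ by (5). Thus $\Lambda_t\ge wu\,q(u)^2/N$, which gives
$$w\,q(u)\le\sqrt{\Lambda_t}\,\sqrt{\frac{4\log(1/u)+\bar\eta}{u}}.$$
The last factor is integrable on $(0,1]$. Integrating the tail of $\min(p_{i,t},p_{j,t})$ yields
$$\eta\ell_{i,t}\,\mathbb E\min(p_{i,t},p_{j,t})\le\bar\eta e^{-a}+C\sqrt{\Lambda_t}.$$
This also holds when $w=0$.

By (4), the Cauchy–Schwarz inequality and $a\ge\nu$, the sum of the right-hand side over $t\leq n$ is at most $Cn/\sqrt\nu$. Summing over the pairs $(i,j)$ and using the second bound of Lemma 2.1(ii) completes the proof. ∎

#### A.1.2 Proof of Theorem 3.3

Take $\bar\eta=\max(1,\eta)$. The upper bound follows from Lemma 2.1(iii) and Proposition 3.2.

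For the lower bound, let $\nu=\log^*n$ and use the constant losses
$$\mu_1=\frac14,\qquad\mu_2=\frac14+\frac1{4\nu},\qquad\mu_i=1\quad(i\ge3).$$
They are both oblivious and stochastic. Here $\Delta=1/(4\nu)$ and $\theta=(1+1/\nu)^{-1}$. Hence $\theta^{\log^*(\eta n)}\ge c$ and $\sum_{t\le n}\mathbb Ep_{2,t}\le4\nu R_n$. The constant in Proposition 4.2 does not depend on $\mu_2$, so
$$n\le C\nu\,(R_n+\Gamma_n+1).\tag{6}$$

It remains to bound $\Gamma_n$. Apply Lemma 3.1(ii) to $X_t=x_{1,t}$, and put $a=a_k$ and $A=A_k$. Since $r_t\ge\Delta/2$ on $\{x_{1,t}>a_0\}$,
$$\sum_{t\le n}\mathbb P(a<x_{1,t}\le A^3)\le\frac4\nu\cdot\frac{2R_n}\Delta=32R_n.$$
Consider the increment of $\min(x_{1,t},A)$.

- If $x_{1,t}\le a$, then $x_{1,t+1}\le A$ by (1). The conditional mean of the increment is $\eta\mu_1-\mathbb E_tD_t=\eta(\mathbb E_tg_t-r_t)$.
- If $a<x_{1,t}\le A^3$, the increment is at least $-\eta$.
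- If $x_{1,t}>A^3$, it is zero.

The increments sum to at most $A\le\sqrt n$. Therefore
$$\sum_{t\le n}\mathbb E[g_t\mathbf 1_{x_{1,t}\le a}]\le33R_n+\sqrt n/\eta.$$
On $\{x_{1,t}>a\}$, Lemma 2.1(ii) with $j_0=2$ gives $\mathbb E_tg_t\le C_0(e^{-\nu}+2r_t)$. Thus
$$\Gamma_n\le CR_n+\sqrt n/\eta+C_0ne^{-\nu}.$$
Substituting in (6), we obtain $n\le C\nu R_n+o(n)$. ∎

### A.2 For stochastic losses

#### A.2.1 Proof of Proposition 4.2: climbing the tower

Use the tower $a_0=10\bar\eta/\mu_1$, $a_{k+1}=e^{a_k/2}$. Its map is the one iterated by Aubert et al. (2023). Write $y_t=y_{2,t}$ and
$$y_t^+=\log\frac{\eta_t}{p^+_{2,t}}=y_t+\eta_t\hat\ell_{2,t}-D_t,\qquad V_k=\sum_{t\le n}\eta_t\,\mathbb P(y_t\le a_k).$$
Fix $k$, and let $f(y)=\min(y,a_{k+1})$.

- If $y_t\le a_k$, then $f(y^+_t)-f(y_t)\le\eta_t\hat\ell_{2,t}-D_t$.
- If $a_k<y_t\le a_{k+1}$, then $f(y^+_t)-f(y_t)\le a_{k+1}\mathbf 1_{I_t=2}-D_t$, because $D_t\le\bar\eta\le y_t$. In this case $p_{2,t}\le\eta_t/a_{k+1}^2$.
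- If $y_t>a_{k+1}$, then $f(y^+_t)-f(y_t)\le0$.

Since $\mathbb E_tD_t\ge\eta_t\mu_1-\bar\eta\,\mathbb E_tg_t$, these cases give
$$\mathbb E_tf(y_t^+)-f(y_t)\le\eta_t\mu_2\mathbf 1_{y_t\le a_k}-\eta_t\Big(\mu_1-\frac1{a_{k+1}}\Big)\mathbf 1_{y_t\le a_{k+1}}+\bar\eta\,\mathbb E_tg_t.$$
For the change of rate, note that
$$p_{2,t+1}=\frac{(p^+_{2,t})^{\kappa_t}}{\sum_j(p^+_{j,t})^{\kappa_t}}\ge p^+_{2,t}\,K^{\kappa_t-1}.$$
Hence $f(y_{t+1})\le f(y_t^+)+(1-\kappa_t)\log K$. Moreover, $f(y_1)\le\log(K\eta_1)$ and $f(y_{n+1})\ge\log\eta_n$. Summing over $t$ and using (3), we get
$$\Big(\mu_1-\frac1{a_{k+1}}\Big)V_{k+1}\le\mu_2V_k+G,\qquad G:=\bar\eta\,\Gamma_n+(1+\log K)\Big(1+\log\frac{\eta_1}{\eta_n}\Big).$$
Equivalently,
$$\Big(1-\frac1{\mu_1a_{k+1}}\Big)\theta^{k+1}V_{k+1}\le\theta^kV_k+\frac{\theta^kG}{\mu_2}.$$
By Lemma 3.1(i), $\sum_{k\ge1}(\mu_1a_k)^{-1}\le1/10$, so the product of the factors in parentheses is at least $1/2$. For every $J\geq0$, it follows that
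$$\theta^JV_J\le2V_0+\frac{2G}{\mu_2}\sum_{k<J}\theta^k\le2V_0+2G\min\Big(\frac1\Delta,\frac J{\mu_1}\Big).\tag{7}$$

On $\{y_t\le a_0\}$ we have $\eta_t\le e^{a_0}p_{2,t}$. Thus $V_0\le e^{a_0}\sum_{t\le n}\mathbb Ep_{2,t}$.

Let $J$ be the first index with $a_J\ge\log\bar\eta+2(\log K+s_n)$. For $t\le n$, Lemma 2.1(iv) and the monotonicity of the schedule give $\mathbb Ex_{2,t}\le\log K+s_n$. Markov's inequality then gives $V_J\ge s_n/2$. Finally, $J\le\log^*s_n+C$ by Lemma 3.1(i), and $\theta\ge\mu_1$. Substituting these estimates in (7) proves the proposition. ∎

#### A.2.2 Proof of Proposition 4.3: descending the tower

Fix $i\ne1$ and define
$$\mathcal E_{k,t}=\{y_{i,t}\le a_k,\ x_{1,t}\le a_k\},\qquad U_k=\sum_{t\le n}\eta_t\,\mathbb P(\mathcal E_{k,t})\le s_n.$$
Set
$$z_t=x_{i,t}-x_{1,t}=h_t+y_{i,t}-x_{1,t}-\log\bar\eta,\qquad z_t^+=z_t+\eta_t(\hat\ell_{i,t}-\hat\ell_{1,t}).$$
Then $z_1=0$ and $z_{t+1}=\kappa_tz_t^+$. Fix $k$, write $A=A_k$, and let
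$$\psi_t(z)=\min\big(\max(z,-A),\,A+h_t\big),\qquad \delta_t=\psi_{t+1}(z_{t+1})-\psi_t(z_t).$$
We have $\psi_{t+1}\ge\psi_t$. Also, $\psi_t(\kappa_tz)\ge\psi_t(z)$ for $z\le0$, and $\psi_t(\kappa_tz)\ge\kappa_t\psi_t(z)$ for $z\ge0$. The change of rate therefore costs at most $(1-\kappa_t)(A+h_t)$, and
$$\delta_t\ge\psi_t(z_t^+)-\psi_t(z_t)-b\eta_t-e_t-(1-\kappa_t)A.\tag{8}$$
The function $\psi_t$ is nondecreasing and 1-Lipschitz. Only a pull of arm 1 can make $\psi_t(z_t^+)-\psi_t(z_t)$ negative, and the contribution of such pulls to its conditional mean is at least $-\eta_t\mu_1$. We distinguish three cases.

**Case 1: $\mathcal E_{k+1,t}$ holds.** If $\mathcal E_{k,t}$ also holds, then $-a_k\le z_t\le h_t+a_k$, and a pull of arm $i$ adds at most $e^{a_k}$. By (1), this jump is not truncated. Hence
$$\mathbb E_t[\psi_t(z_t^+)-\psi_t(z_t)]\ge\eta_t\mu_i\mathbf 1_{\mathcal E_{k,t}}-\eta_t\mu_1.$$

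**Case 2: $\mathcal E_{k+1,t}$ fails and $p_{1,t}\ge A^{-2}$.** Then $x_{1,t}\le2\log A$, so $y_{i,t}>A^3$. By (1),
$$\min(z_t,z_t^+)\ge h_t+A^3-2\log A-\log\bar\eta-\bar\eta A^2\ge h_t+A^2.$$
Since $\kappa_t\ge1/2$ and $(1-\kappa_t)h_t\le a_0\le A$, we get $z_{t+1}\ge h_t-A+A^2/2\ge h_t+A$. Thus $\delta_t\ge0$.

**Case 3: $\mathcal E_{k+1,t}$ fails and $p_{1,t}<A^{-2}$.** The range of $\psi_t$ has length $2A+h_t$, so
$$\mathbb E_t[\psi_t(z_t^+)-\psi_t(z_t)]\ge-\min\Big(\eta_t,\frac{2A+h_t}{A^2}\Big)\ge-\frac3A.$$
The last inequality is clear when $h_t\le A$. When $h_t>A$, it follows from $\eta_t\le\bar\eta e^{-A}\le1/A$. In this case we also use $b\eta_t\le1/A+Ab^2\eta_t^2$ in (8), and we note that $r_t\ge\Delta/2$.

Combining the three cases with (8) and $\mu_i\ge\mu_2$ gives
$$\mathbb E_t\delta_t\ge\eta_t\mu_2\mathbf 1_{\mathcal E_{k,t}}-\eta_t(\mu_1+b)\mathbf 1_{\mathcal E_{k+1,t}}-\frac{8r_t}{\Delta A}-e_t-A\big(1-\kappa_t+b^2\eta_t^2\big).$$
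Now $\sum_{t\le n}\delta_t\le A+h_n$. Using (3), we obtain
$$\mu_2U_k\le(\mu_1+b)U_{k+1}+\frac{8R_n}{\Delta A_k}+2A_kW_n.$$
Iterate up to level $J$. Since $\sum_kA_k^{-1}\le2/A_0$ and $\sum_{k<J}A_k\le a_J$,
$$U_k\le\theta_b^{J-k}s_n+\frac{16R_n}{\mu_2\Delta A_0}+\frac{2a_JW_n}{\mu_2}.\tag{9}$$
For $k>J$, inequality (9) follows directly from $U_k\le s_n$.

Finally, $\min(p_{i,t},\eta_t)=\eta_t\min(e^{-y_{i,t}},1)$. Splitting according to the level of $y_{i,t}$ gives
$$\sum_{t\le n}\mathbb E\big[\min(p_{i,t},\eta_t)\mathbf 1_{x_{1,t}\le a_0}\big]\le U_0+\sum_{k\ge0}e^{-a_k}U_{k+1}.$$
Insert (9). Because $a_k\ge10\cdot2^k$ and $\theta_b\ge\mu_1$, the series $\sum_ke^{-a_k}\theta_b^{-k-1}$ is bounded by a constant depending only on $\mu_1$. ∎

#### A.2.3 Proof of Lemma 4.4: suppression of the best arm

On $\{x_{1,t}>1\}$ we have $r_t\ge\Delta/2$. By Lemma 2.1(ii), $\mathbb E_tg_t\le C_0K\eta_t$. Set $\eta_*=\varepsilon\Delta/(2C_0K)$. Then $\mathbb E_tg_t\le\varepsilon r_t$ whenever $x_{1,t}>1$ and $\eta_t\le\eta_*$. As $g_t\le1$, this proves the first bound for any $a_*\geq1$. It also proves the second when $\eta\le\eta_*$.

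Now let the constant rate $\eta$ lie in $(\eta_*,\bar\eta]$, and divide time into blocks of length $m$. Condition on the history before a block and on all loss vectors in that block. Proposition 3.2 applies, since it allows any initial distribution. We can therefore choose $m$, independently of $\eta$, so that
$$\mathbb E_\tau\sum_{t=\tau}^{\tau+m-1}g_t\le\frac{\varepsilon\Delta m}2$$
for every block starting at a round $\tau$.

If $x_{1,\tau}>\bar\eta m+1$, then $x_{1,t}>1$ throughout the block, by Lemma 2.1(i). The last display is then at most $\varepsilon\,\mathbb E_\tau\sum_{t=\tau}^{\tau+m-1}r_t$.

Let $a_*$ be the $m$-th iterate of $x\mapsto x+\bar\eta e^x$ at $\bar\eta m+1$. If $x_{1,\tau}\le\bar\eta m+1$, then $x_{1,t}\le a_*$ throughout the block, which contributes nothing to the sum in the lemma. The last incomplete block contributes at most $m$. ∎

#### A.2.4 Lower bounds in Theorems 3.4, 4.1 and 5.1

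We have $\sum_{t\le n}\mathbb Ep_{2,t}\le R_n/\Delta$ and $R_n\ge R_1\ge\Delta/2$. Lemma 2.1(ii) with $j_0=1$ gives $\Gamma_n\le C_0R_n/\Delta$. Proposition 4.2 therefore implies, for every schedule,
$$R_n\ge c\,s_n\theta^{\log^*s_n}-\log\frac{\eta_1}{\eta_n}.\tag{10}$$
Lemma 2.1(iv) and Jensen's inequality also give
$$R_n\ge\frac\Delta K\sum_{t\le n}e^{-(t-1)\eta_t}.\tag{11}$$

**Constant rate.** Inequality (11) gives $R_n\ge c\min(n,1/\eta)$, and (10) gives $R_n\ge c\,\eta n\,\theta^{\log^*(\eta n)}$.

**Polynomial rate.** Here $s_n\asymp n^{1-\alpha}$ and $\log^*s_n=\log^*n+O(1)$. The last term of (10) is $\alpha\log n$, which is negligible for large $n$. The remaining values of $n$ are covered by $R_n\ge\Delta/2$.

**Arbitrary schedule.** We may assume $R_n\le(\log n)^2$. For $t\le n/2$, keep only the rounds $t+1,\dots,2t$ in (11). This gives
$$(\log n)^2\ge\frac{\Delta t}K\,e^{-2t\eta_t}.$$
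For large $n$, it follows that $\eta_t\ge(\log n)/(8t)$ whenever $\sqrt n\le t\le n/2$. With $n'=\lfloor n/2\rfloor$, we obtain
$$c(\log n)^2\le s_{n'}\le\bar\eta n\qquad\text{and}\qquad\eta_{n'}\ge1/n.$$
Applying (10) at time $n'$ yields
$$R_n\ge R_{n'}\ge c(\log n)^2\theta^{\log^*n}-\log(\bar\eta n).$$
Since $\theta^{\log^*n}\log n\to\infty$, this proves Theorem 5.1(i). ∎

#### A.2.5 Upper bounds in Theorems 3.4, 4.1 and 5.1

We treat the three schedules together. Take $\bar\eta=\max(1,\eta)$ for the polynomial schedule, and $\bar\eta=1/b$ for that of Theorem 5.1(ii). In all three cases, $\kappa_t\ge1/2$ and $\sup_t(1-\kappa_t)h_t<\infty$. Proposition 4.3 applies with the following parameters.

| $\eta_t$ | $b$ | $e_t$ | $s_n$ | $W_n$ |
|---|---|---|---|---|
| $\eta$ | $0$ | $0$ | $\eta n$ | $1+\log(\bar\eta/\eta)$ |
| $\eta t^{-\alpha}$ | $0$ | $h_t/t$ | $\asymp n^{1-\alpha}$ | $O(\log^2(n+1))$ |
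| $\frac{\log(t+2)}{b(t+2)}$ | $b$ | $0$ | $\asymp\log^2(n+1)$ | $O(\log(n+1))$ |

The second row uses $1-\kappa_t\le1/t$. For the third, $h_t\le\log(t+2)$, and differentiating $u/\log u$ gives $\beta_t\le b/\log(t+2)$. Hence $(1-\kappa_t)h_t\le\eta_t\beta_th_t\le b\eta_t$.

Put $Q_n=1/\eta_1+s_n^{3/4}$. In each case,
$$(1+s_n^{1/4})W_n\le CQ_n.\tag{12}$$
For the last two rows this follows from the table. For the first, the left-hand side is at most $1+s_n^{1/2}+W_n^2$, and $W_n^2\le C/\eta$. Here and below, the constants for the first row do not depend on $\eta\le\bar\eta$.

**The entropy term.** For $p\in(0,1]$ and $u\ge1$, we have $p\log(1/p)\le1-p$ and $p\log(e/p)\le p\log u+1/u$. Apply the first inequality to arm 1 and the second to the other arms, with $u=t+2$. This gives
$$\beta_t\operatorname{Ent}(p_{t+1})\le\frac{\beta_t\log(t+2)}\Delta\,r_{t+1}+\frac{K\beta_t}{t+2}.$$
In the three cases we have, respectively, $\beta_t=0$, $\beta_t\le t^{\alpha-1}/\eta$ and $\beta_t\le b/\log(t+2)$. With $\rho=\max(1/2,b/\Delta)<1$, it follows that
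$$\sum_{t<n}\beta_t\,\mathbb E\operatorname{Ent}(p_{t+1})\le\rho R_n+CQ_n.\tag{13}$$

**The mixability gap.** Let $\varepsilon=(1-\rho)/4$. Choose a fast tower with $a_0$ large enough for Proposition 4.3 and Lemma 4.4, and such that $KC_0C_1/A_0\le\varepsilon$. This is possible because $C_1$ does not depend on $a_0$.

Let $J$ be the largest index with $a_J\le a_0+s_n^{1/4}$. Then $J\ge\log^*s_n-C$ by Lemma 3.1(i), and $a_JW_n\le CQ_n$ by (12). On $\{x_{1,t}\le a_0\}$, use Lemma 2.1(ii) with $j_0=1$ and Proposition 4.3. On the complement, use Lemma 4.4, noting that each of the two decreasing schedules exceeds $\eta_*$ only finitely often. We obtain
$$\Gamma_n\le2\varepsilon R_n+C\big(Q_n+s_n\theta_b^{\log^*s_n}\big).\tag{14}$$

Insert (13) and (14) in Lemma 2.1(iii). Since $\rho+2\varepsilon<1$, the multiples of $R_n$ can be moved to the left-hand side. Using $s^{3/4}\le C(1+s\,\theta_b^{\log^*s})$ for all $s>0$, we conclude that
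$$R_n\le C\Big(\frac1{\eta_1}+s_n\theta_b^{\log^*s_n}\Big).$$
For the two decreasing schedules, $\log^*s_n=\log^*n+O(1)$. This gives the upper bound of Theorem 4.1, and Theorem 5.1(ii). For a constant rate, we combine the last display with $R_n\le n$ and obtain the upper bound of Theorem 3.4. ∎
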